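# The Price of Aggregation: Sharp Bias Bounds for Learning with Separate Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

When each training example carries $K$ noisy labels, a learner can merge them into one or train on all of them. Wei et al. compared these treatments through upper bounds on the excess risk. We compare the excess risks themselves. For every transition matrix, number of classes, bounded loss and sample size, we determine the minimax excess risk up to universal constants. For binary empirical risk minimization (ERM), we find the exact limiting ratio between the worst-case excess risks of the two treatments. Under symmetric noise, separation beats majority vote precisely above a single noise threshold, which is the same for every VC class. With $M$ classes, every aggregation rule can require $\Omega(M/\log M)$ times as many examples as separation, while for other transition matrices separation loses an unbounded factor.

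## 1 Introduction

Crowdsourced datasets usually record several opinions about each example. *Label aggregation* reduces them to a single label before training. *Label separation* averages the training loss over all of them.

Wei, Zhu, Luo, Amid, Kumar and Liu [1] analyzed this choice under class-conditional noise. They bound the excess risk, which they call the *bias*, of each treatment. Their main theorems (Theorems 3.4, 4.2 and 4.6) determine which bound is smaller. An ordering of two upper bounds need not order the two learners, and it does not show that either uses the labels well. We therefore ask:

**How much bias does each treatment actually incur, and how much is unavoidable?**

We give three answers.

- **The optimal rate.** A convex program characterizes the minimax bias for every label channel, up to universal constants (Theorem 3.2). The rate has a closed form for binary noise and for symmetric multi-class noise (Corollary 3.3).
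- **An exact comparison.** For binary ERM we determine the worst-case bias up to a factor $1+o(1)$, with or without loss correction (Theorems 4.1 and 4.3). This gives a necessary and sufficient condition for separation to win (Corollary 4.4). Under symmetric noise there is one crossover, at noise rate $0.1989\ldots$ for $K=3$ and approximately $1/2-0.59/\sqrt K$ for large $K$ (Theorem 4.5).
- **Unbounded gaps with more classes.** Either treatment can be far worse than the other, and both can be far from optimal at once (Theorem 4.7).

### 1.1 Related Works

**Separate versus aggregated labels.** The closest work is [1], whose model we adopt. Cheng, Asi and Duchi [2] compare majority vote with the use of all labels in generalized linear models. Their annotators respond to the features, whereas ours respond to a latent class and the data distribution is arbitrary. Posterior weighting of repeated labels and generalization upper bounds appear in [3, 4].

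**Loss correction.** Unbiased corrections are due to [5, 6]. For general channels, van Rooyen and Williamson [7] give an upper bound through the supremum of the corrected loss and a lower bound through an ergodicity coefficient. They point out a gap between the two. Theorem 3.2 closes it for label corruption, in the worst case over classes of a given complexity. Optimizing the choice of correction has been studied for weak labels [8] and for calibration [9]. For clean labels, Kontorovich and Pinelis [10] obtain asymptotically exact agnostic lower bounds.

**Techniques.** Lemma B.1 is a variant of the duality of Polyanskiy and Wu [11] for one linear functional; see also [12]. Combining chaining with robust mean estimates follows Bartl and Mendelson [13]. Our bound for arbitrary aggregators adapts the quantized Fisher information argument of Barnes, Han and Özgür [14].

## 2 Formulation

Let $(X,Y)\sim\mathcal D$ with $Y\in[M]$. Binary labels are written $0,1$. A countable class $\mathcal F$ makes predictions in a countable set $\mathcal A$, such as labels or rational score vectors. For a bounded loss $\ell$, write $\ell_a=(\ell(a,y))_y\in\mathbb R^M$ and
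$$R(f)=\mathbb E\,\ell(f(X),Y),\qquad \mathrm{Bias}(f)=R(f)-\inf_{g\in\mathcal F}R(g).$$

A *channel* $W$ is a known stochastic matrix with rows $W_y$ and finitely many outputs. Outputs that never occur are discarded. The learner sees $N$ independent copies of $(X,Z)$, where $Z\sim W_Y$ given $(X,Y)$. For a real function $\phi$ of $Z$, put
$$(W\phi)_y=\mathbb E[\phi(Z)\mid Y=y],\qquad \|\phi\|_W^2=\max_y\mathbb E[\phi(Z)^2\mid Y=y],$$
and define
$$\sigma(W)=\sup_{a,b}\ \min\{\|\phi\|_W: W\phi=\ell_a-\ell_b\},$$
with $\min\emptyset=\infty$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. The $e_y$ are the standard basis vectors, and $\Phi$ is the normal distribution function.

### 2.1 Label Separation

Given $Y=y$, the votes $Z=(Z_1,\dots,Z_K)$ are independent draws from row $y$ of a transition matrix $T^\circ$. Call this channel $W^\circ$, and set $\sigma^*=\sigma(W^\circ)$. When $T^\circ$ is invertible, separation with backward correction replaces a loss vector $u$ by
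$$\phi_u^\circ(z)=\frac1K\sum_{k=1}^K\big((T^\circ)^{-1}u\big)_{z_k}.$$
Then $W^\circ\phi_u^\circ=u$. Let $\sigma^\circ=\sup_{a,b}\|\phi^\circ_{\ell_a-\ell_b}\|_{W^\circ}$, so that $\sigma^\circ\ge\sigma^*$.

Two families of matrices recur.

- *Binary noise* has flip rates $\rho_0,\rho_1$ with $\rho_0+\rho_1<1$. Put $v(T)=4\max_y\rho_y(1-\rho_y)/(1-\rho_0-\rho_1)^2$.
- *Symmetric noise* has $T=\theta I+(1-\theta)\mathbf 1\mathbf 1^\top/M$ with $0<\theta\le1$. Put $v(T)=(1-\theta)(\theta+2/M)/\theta^2$.

In both cases, for the 0-1 loss,
$$(\sigma^\circ)^2=1+v(T^\circ)/K. \tag{1}$$

### 2.2 Label Aggregation

An *aggregator* is any map, possibly randomized, from the $K$ votes on an example to one label. It induces a channel $T^\bullet$, and we put $\sigma^\bullet=\sigma(T^\bullet)$. If $T^\bullet$ is invertible, backward correction is its only unbiased correction. In particular, $(\sigma^\bullet)^2=1+v(T^\bullet)$ for binary noise and the 0-1 loss.

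**Majority vote.** We use the following elementary identity.

**Lemma 2.1.** Let $K=2k+1$, $a_j=\binom{2j}j4^{-j}$ and $\theta_y=1-2\rho_y^\circ$. Binary majority vote satisfies
$$1-2\rho_y^\bullet=m_K(\theta_y),\qquad m_K(\theta):=\theta\sum_{j=0}^k a_j(1-\theta^2)^j.$$

## 3 Bias Analysis for Arbitrary Learners

### 3.1 The Minimax Bias of a Channel

Let $\mathcal E(\mathcal F,W)$ be the infimum of all $t$ such that some $\mathcal F$-valued learner satisfies $\mathbb P(\mathrm{Bias}>t)\le\delta$ for every $\mathcal D$.

Let $\varrho\le1$ be a metric on $\mathcal A$. Unless stated otherwise, $\varrho(a,b)=\mathbf 1\{a\ne b\}$. Let $\mathcal N(r)$ be the supremum, over finitely supported probability measures $\mu$, of the least size of an $r$-net in $\mathcal F$ for the distance $(\mathbb E_\mu\varrho(f,g)^2)^{1/2}$. We say that $\mathcal F$ has *complexity at most $d$* if
$$\int_0^1\sqrt{\log_2\mathcal N(r)}\,dr\le\sqrt d.$$
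Every class with $2^d$ members qualifies. A binary class of VC dimension $V$ has complexity at most $CV$ [15, Theorem 2.6.4].

**Definition 3.1 (Modulus of a channel).** For $u\in\mathbb R^M$ and $\epsilon>0$, let
$$|u|_\epsilon=\min_\phi\big\{\|W\phi-u\|_\infty+\epsilon\|\phi\|_W\big\},\qquad \omega_W(\epsilon)=\sup_{a,b}|\ell_a-\ell_b|_\epsilon.$$

**Theorem 3.2.** Let $d,N\ge1$ be integers, $0<\delta<1/16$, and $\epsilon=\sqrt{(d+\log(1/\delta))/N}$. For every channel and bounded loss,
$$c\,\omega_W(\epsilon)\ \le\ \sup_{\mathcal F\text{ of complexity at most }d}\mathcal E(\mathcal F,W)\ \le\ C\,\omega_W(\epsilon).$$
Moreover:

1. For the 0-1 loss, the lower bound holds for each class that, for every two labels $a,b$, realizes all $\{a,b\}$-patterns on some $2d$ points. It holds even for learners with outputs outside the class.
2. For a general metric $\varrho$, the upper bound holds with $\sup_{a\ne b}|\ell_a-\ell_b|_\epsilon/\varrho(a,b)$ in place of $\omega_W(\epsilon)$.

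The constants do not depend on $M$, $K$ or $W$, and no invertibility is required. Taking $W=W^\circ$ covers every way of using the votes, including peer loss [16] and EM inference. Taking $W=T^\bullet$ covers every learner that sees only the aggregated label. Unequal or correlated annotators are further choices of $W$.

### 3.2 Dependence on the Number of Labelers

**Corollary 3.3.** For the 0-1 loss with binary or symmetric noise, $\omega_{W^\circ}(\epsilon)\asymp\min\{1,\sigma^\circ\epsilon\}$. In particular, when $M=2$, every class of VC dimension $V\ge2$ satisfies
$$\mathcal E(\mathcal F,W^\circ)\asymp\min\left\{1,\sqrt{\Big(1+\frac{v(T^\circ)}K\Big)\frac{V+\log(1/\delta)}N}\right\}.$$
For binary noise and any loss with $\|\ell_a-\ell_b\|_\infty\le L\varrho(a,b)$, a class of complexity at most $d$ has $\mathcal E(\mathcal F,W^\circ)\le CL\epsilon\sqrt{1+v(T^\circ)/K}$.

In [1, Lemma 4.1], the complexity term has a coefficient of order $1/(1-\rho_0-\rho_1)$ for all $K$. Corollary 3.3 shows that more labelers reduce this coefficient to a constant.

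The confidence term of that lemma tends to zero as $K\to\infty$, which cannot hold in general. The proof of Theorem 3.2 with $d=1$ gives a two-element class with $\mathcal E\ge c\min\{1,\sqrt{\log(1/\delta)/N}\}$ for every $K$. Repeated votes cannot remove the sampling fluctuation of $(X,Y)$.

## 4 Bias Analyses for Empirical Risk Minimization

In Sections 4.1–4.3, labels and predictions are binary, and $u=\ell_1-\ell_0$ satisfies $u_0>0>u_1$. ERM with any per-example loss $\tilde\ell(a,z)$ depends only on $\phi=\tilde\ell(1,\cdot)-\tilde\ell(0,\cdot)$:
$$\hat f\in\arg\min_{f\in\mathcal F}\sum_{n=1}^N\phi(z_n)f(x_n).$$
Here $z_n$ is the channel output for example $n$. Ties are broken by any measurable rule. Define
$$B_N(\mathcal F,\phi)=\sup_{\mathcal D}\mathbb E\,\mathrm{Bias}(\hat f),\qquad B_N(d,\phi)=\sup_{\mathrm{VC}(\mathcal F)\le d}B_N(\mathcal F,\phi).$$
Limits are taken as $N\to\infty$, with $d\ge1$ and the channel fixed.

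### 4.1 Uncorrected Losses

**Theorem 4.1.** If $W\phi\ne0$, then
$$B_N(d,\phi)\to\min_{\lambda\ge0}\|u-\lambda W\phi\|_\infty.$$
For the uncorrected 0-1 loss with $\rho_0,\rho_1<1/2$, this limit is $|\rho_0-\rho_1|/(1-\rho_0-\rho_1)$, evaluated at $T^\circ$ for separation and at $T^\bullet$ for aggregation. If $\rho_0^\circ\ne\rho_1^\circ$ and $K\ge3$ is odd, majority vote has the strictly smaller limit.

The limit vanishes exactly when a positive multiple of $\phi$ is unbiased. Rescaling does not change ERM, so it remains to treat $W\phi=u$.

### 4.2 Unbiased Loss Correction

**Definition 4.2 (Gaussian constant of a class).** Take a finite set of inputs, a positive probability vector $(\mu_x)$ on it, real numbers $t_x$, and independent standard Gaussians $g_x$. Write $t(f)=\sum_xt_xf(x)$. Let $\tilde f\in\mathcal F$ minimize $\sum_x(t_x+\sqrt{\mu_x}g_x)f(x)$; its restriction to the set is almost surely unique. Define $\kappa(\mathcal F)$ as the supremum of $\mathbb E\,t(\tilde f)-\min_ft(f)$ over all these choices, and let $\kappa_d=\sup_{\mathrm{VC}(\mathcal F)\le d}\kappa(\mathcal F)$.

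These constants involve neither the loss nor the annotators.

**Theorem 4.3.** We have $\kappa(\mathcal F)\asymp\sqrt{\mathrm{VC}(\mathcal F)}$. If $W\phi=u$, then $B_N(d,\phi)\le C\|\phi\|_W\sqrt{d/N}$ for all $N$, and
$$\sqrt N\,B_N(d,\phi)\to\kappa_d\,\|\phi\|_W.$$
If also $\mathbb E[\phi^2\mid Y=0]=\mathbb E[\phi^2\mid Y=1]$, then for each VC class,
$$\sqrt N\,B_N(\mathcal F,\phi)\to\kappa(\mathcal F)\,\|\phi\|_W.$$

The Gaussian constant cancels when two treatments are compared. Let $\phi^\circ,\phi^\bullet$ be their backward corrections. Theorem 4.3 and (1) give the following.

**Corollary 4.4.** For binary noise and any aggregator with $\rho_0^\bullet+\rho_1^\bullet<1$,
$$B_N(d,\phi^\circ)/B_N(d,\phi^\bullet)\to\sigma^\circ/\sigma^\bullet.$$
For the 0-1 loss, this limit is below one if and only if
$$\frac{\max_y\rho_y^\circ(1-\rho_y^\circ)}{K(1-\rho_0^\circ-\rho_1^\circ)^2}<\frac{\max_y\rho_y^\bullet(1-\rho_y^\bullet)}{(1-\rho_0^\bullet-\rho_1^\bullet)^2}. \tag{2}$$

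Unlike the condition in [1, Theorem 4.2], condition (2) orders actual worst-case biases, and it does not involve the VC dimension.

### 4.3 Analysis of the Condition

**Theorem 4.5.** Take the 0-1 loss, odd $K\ge3$, and $\rho^\circ_0=\rho^\circ_1=\rho\in(0,1/2)$. Fix any VC class with at least two members, and rank treatments by $\lim\sqrt N B_N(\mathcal F,\phi)$.

1. There is a threshold $\bar\rho_K\in(0,1/2)$, depending only on $K$, such that majority vote is strictly better for $\rho<\bar\rho_K$ and separation is strictly better for $\rho>\bar\rho_K$. This holds with or without backward correction.
2. We have $\bar\rho_3=\frac12-\frac14\sqrt{9-\sqrt{57}}$. As $K\to\infty$, $\sqrt K(1-2\bar\rho_K)\to x_*$, where $x_*\approx1.19$ is the unique positive root of $2\Phi(x)-1=x/\sqrt{1+x^2}$.
3. The optimal unbiased correction is proportional to
$$\eta(z)=\tanh\Big(\tfrac12\log\tfrac{1-\rho}{\rho}\cdot\textstyle\sum_k(1-2z_k)\Big).$$
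It is strictly better than separation and than every aggregator followed by an unbiased correction.

### 4.4 Multi-Class Extension

Now take $M$ classes and the 0-1 loss.

**Lemma 4.6.** As $\epsilon\downarrow0$, $\omega_W(\epsilon)/\epsilon\to\sigma(W)$. For all sufficiently large $N$, the worst-case expected bias of separated backward-corrected ERM over classes with at most $2^d$ members is $\asymp\sigma^\circ\sqrt{d/N}$.

Together with Theorem 3.2, this identifies the sample costs at high accuracy, up to universal constants. They are proportional to $(\sigma^\circ)^2$ for separation, $(\sigma^\bullet)^2$ for the best learner on aggregated labels, and $(\sigma^*)^2$ for the best learner overall.

**Theorem 4.7.**

1. Let $T^\circ$ be symmetric with $M\ge3$, $K\ge M\log M$ and $\theta\le1/(M\sqrt K)$. Every aggregator satisfies
$$(\sigma^\bullet/\sigma^\circ)^2\ge M/(320\log M).$$
2. Let $K\ge2$, $0<\gamma\le1/10$, and
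$$T^\circ=\begin{pmatrix}3/5&0&2/5\\0&3/5&2/5\\3/10-\gamma&3/10-\gamma&2/5+2\gamma\end{pmatrix}.$$
Then $(\sigma^\circ)^2\ge1/(8K\gamma^2)$, while some aggregator has $\sigma^\bullet\le C$.
3. Let $T^\circ$ be block diagonal on $M+3$ classes, with the two matrices above as blocks and $\gamma=\theta/2$. Every aggregator satisfies
$$\min\{\sigma^\circ,\sigma^\bullet\}^2\ge c\,\frac M{\log M}\,(\sigma^*)^2.$$

## 5 Conclusions

The modulus $\omega_W$ determines the minimax bias of learning from noisy annotations. For unbiased binary ERM, a second moment decides exactly which treatment is better. Separation is within a constant factor of optimal for binary or symmetric noise, but neither treatment is in general.

The corrections assume a known channel, and the learner of Theorem 3.2 need not be computationally efficient. The exact constants are asymptotic and concern per-example losses. For peer loss, which couples examples, we prove only the lower bound.

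## Appendix A. Sketch of the Main Arguments

**Theorem 3.2.** A primal solution of Definition 3.1 estimates one loss difference. We clip these estimates separately at each scale of a chain through $\mathcal F$. A dual solution gives a perturbation that changes the risk but is hard to detect, and we place $d$ copies of it on the input space.

**Theorem 4.3.** The bias of ERM is bounded by a difference quotient of expected maxima. These maxima admit a Gaussian approximation that is uniform in the distribution. In the Gaussian problem, the channel enters the worst case only through a scale factor.

## Appendix B. Full Proofs

### B.1 Proof of Lemma 2.1

Let $\rho=(1-\theta)/2$. Adding two votes to $2j-1$ votes changes the majority only if the margin was one and both new votes oppose it. The probability of a correct majority therefore increases by $\binom{2j-1}j(\rho(1-\rho))^j\theta$. Twice this is $\theta a_j(1-\theta^2)^j$. Sum these increments, starting from $m_1(\theta)=\theta$. ∎

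### B.2 Proof of Theorem 3.2

Since $\|W\phi\|_\infty\le\|\phi\|_W$,
$$|u|_\epsilon\ge\min\{1,\epsilon\}\|u\|_\infty. \tag{3}$$

**Lemma B.1.** The value $|u|_\epsilon$ is the maximum of $\langle h,u\rangle$ over $h\in\mathbb R^M$ and probability vectors $p$ satisfying
$$\|h\|_1\le1,\qquad\sum_z\frac{(hW)_z^2}{(pW)_z}\le\epsilon^2,$$
where $0/0=0$ and a positive number divided by zero is infinite.

*Proof.* Write $\|u-W\phi\|_\infty=\max_{\|h\|_1\le1}\langle h,u-W\phi\rangle$ and apply the minimax theorem. By homogeneity, the infimum over $\phi$ is $\langle h,u\rangle$ if
$$\langle h,W\phi\rangle\le\epsilon\|\phi\|_W\quad\text{for all }\phi, \tag{4}$$
and is $-\infty$ otherwise. Condition (4) implies
$$\sup_\phi\min_p\{2\langle h,W\phi\rangle-\langle p,W(\phi^2)\rangle\}\le\epsilon^2.$$
Exchange the supremum and minimum, and maximize over each $\phi(z)$. This yields the required $p$. Conversely, such a $p$ gives (4) by Cauchy–Schwarz. ∎

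Write $\Lambda=d+\log(1/\delta)=N\epsilon^2$.

**Upper bound.** Let $\omega=\sup_{a\ne b}|\ell_a-\ell_b|_\epsilon/\varrho(a,b)$. By (3), we may assume $0<\omega<\infty$ and $\epsilon<1$. Then $\ell$ is $(\omega/\epsilon)$-Lipschitz for $\varrho$. Choose $\phi_{ab}$ with
$$\|W\phi_{ab}-(\ell_a-\ell_b)\|_\infty\le\omega\varrho(a,b),\qquad\|\phi_{ab}\|_W\le\omega\varrho(a,b)/\epsilon.$$

*Step 1: The clean sample.* Let $\hat R$ be the unobserved clean empirical risk, and fix $f_0\in\mathcal F$. Symmetrization, Dudley's entropy bound and the bounded differences inequality give, with probability at least $1-\delta/2$,
$$\sup_f|(\hat R-R)(f)-(\hat R-R)(f_0)|\le C(\omega/\epsilon)\sqrt{\Lambda/N}=C\omega. \tag{5}$$

*Step 2: One link.* Condition on all $(x_n,y_n)$. Choose $J$ with $2^{-J}\le\epsilon$. Let $\mathcal F_0=\{f_0\}$, and for $1\le j\le J$ let $\mathcal F_j$ be a smallest $2^{-j}$-net for the empirical measure of the $x_n$. Give each $g\in\mathcal F_j$ a parent $g'\in\mathcal F_{j-1}$ within distance $r_j=2^{1-j}$. Set
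$$E_j=\log(2^{j+2}|\mathcal F_j|/\delta),\qquad s_j=r_j\omega/\epsilon,\qquad\tau_j=s_j\sqrt{N/E_j}.$$
Estimate $\hat R(g)-\hat R(g')$ by averaging the values $\phi_{g(x_n)g'(x_n)}(z_n)$, each clipped to $[-\tau_j,\tau_j]$. This uses only observed data.

The summands are conditionally independent, and their second moments before clipping average to at most $s_j^2$. The inexactness of the $\phi_{ab}$ shifts the mean by at most $\omega r_j$. Clipping shifts it by at most $s_j^2/\tau_j=s_j\sqrt{E_j/N}$. By Bernstein's inequality, the fluctuation is at most $3s_j\sqrt{E_j/N}$, except with probability $2e^{-E_j}$. The error of the link is thus at most $\omega r_j(1+4\sqrt{E_j/\Lambda})$.

*Step 3: Summing the links.* The total failure probability is at most $\sum_j2|\mathcal F_j|e^{-E_j}\le\delta/2$. The complexity assumption gives $\sum_jr_j\sqrt{E_j}\le C\sqrt\Lambda$. Summing along parents therefore estimates $\hat R(g)-\hat R(f_0)$ within $C\omega$ for all $g\in\mathcal F_J$.

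Output a minimizer of this estimate. Restricting to $\mathcal F_J$ costs at most $(\omega/\epsilon)2^{-J}\le\omega$ in $\hat R$. By (5), the bias is at most $C\omega$.

**Lower bound.** Assume $\omega_W(\epsilon)>0$. Choose $a,b$ with $w:=|\ell_a-\ell_b|_\epsilon\ge\omega_W(\epsilon)/2$, and take $h,p$ from Lemma B.1. Complete $(p+|h|)/8$ to a probability vector $\pi$ by adding nonnegative mass. For the 0-1 loss, add it on $\{a,b\}$ so that $\pi_a=\pi_b\ge3/8$; all other entries are then at most $1/4$.

For $\nu\in\{\pm1\}^d$, define a distribution with inputs $(j,s)\in[d]\times\{\pm1\}$ by
$$\mathcal D_\nu((j,s),y)=\frac1{2d}\Big(\pi_y+\frac{\nu_js\,h_y}{16}\Big).$$
It is nonnegative because $|h|/16\le\pi/2$. Let $f_\nu(j,s)$ be $b$ if $s=\nu_j$ and $a$ otherwise. These $2^d$ functions form our class. Under $\mathcal D_\nu$,
$$R(f_{\nu'})=\tfrac12\langle\pi,\ell_a+\ell_b\rangle-\frac w{32d}\langle\nu,\nu'\rangle.$$
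Given an output $\hat f$, put $\hat\nu_j=1$ if $\hat f(j,1)=b$ and $\hat\nu_j=-1$ otherwise. Then
$$\mathrm{Bias}(\hat f)\ge\frac w{32d}\,\#\{j:\hat\nu_j\ne\nu_j\}. \tag{6}$$
For the 0-1 loss, $a$ and $b$ are two most likely labels at each input. So $f_\nu$ is a Bayes classifier, and any other prediction at an input costs at least $w/(32d)$. Hence (6) holds for arbitrary outputs and any class realizing all $f_\nu$, as item 1 requires.

Suppose $\nu,\nu'$ differ in $m$ coordinates. The $\chi^2$-divergence between their laws of $(X,Z)$ is at most
$$\frac m{32d}\sum_z\frac{(hW)_z^2}{(\pi W)_z}\le\frac{m\epsilon^2}{4d}.$$
The two samples therefore have Kullback–Leibler divergence at most $m\Lambda/(4d)$.

If $\log(1/\delta)\ge d$, compare $\nu=\mathbf 1$ with $\nu=-\mathbf 1$. Every test errs under one of them with probability at least $\frac14e^{-\mathrm{KL}}\ge\sqrt\delta/4>\delta$ [17, Theorem 2.2]. So under one of them, at least half of $\hat\nu$ is wrong with probability greater than $\delta$.

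If $\log(1/\delta)<d$, neighboring sign vectors have divergence at most $1/2$, and hence total variation at most $1/2$. For uniform $\nu$, each coordinate is wrong with probability at least $1/4$. The fraction of wrong coordinates is then at least $1/8$ with probability at least $1/7>\delta$.

In both cases, (6) gives $\mathcal E\ge w/256$. ∎

### B.3 Proof of (1) and Corollary 3.3

For binary noise, let $\bar z$ be the mean vote. Then $\phi_u^\circ=u_0+(u_1-u_0)(\bar z-\rho_0)/(1-\rho_0-\rho_1)$, so
$$\mathbb E[(\phi_u^\circ)^2\mid Y=y]=u_y^2+\frac{(u_1-u_0)^2\rho_y(1-\rho_y)}{K(1-\rho_0-\rho_1)^2}.$$
This proves (1). It is also at most $\|u\|_\infty^2(1+v/K)$, which proves the Lipschitz claim by item 2 of Theorem 3.2.

For symmetric noise, let $n_a$ count the votes for $a$ and put $\zeta=(1-\theta)/M$. The correction of $\ell_a-\ell_b=e_b-e_a$ is $(n_b-n_a)/(K\theta)$. Its second moment is $1+(\theta+2\zeta-\theta^2)/(K\theta^2)$ when $Y\in\{a,b\}$, and $2\zeta/(K\theta^2)$ otherwise. This again proves (1).

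The choices $\phi=0$ and $\phi=\phi_u^\circ$ give $\omega_{W^\circ}(\epsilon)\le\min\{1,\sigma^\circ\epsilon\}$.

For the converse, write $H^2(P,Q)=\sum_z(\sqrt{P_z}-\sqrt{Q_z})^2$. In Lemma B.1 take $p=(e_a+e_b)/2$ and $h=\lambda(e_b-e_a)/2$ with $0\le\lambda\le1$. The sum there is at most $\lambda^2H^2(W_a,W_b)$. Thus every channel satisfies
$$\omega_W(\epsilon)\ge\min\{1,\epsilon/H(W_a,W_b)\}. \tag{7}$$

Both noise families have $H^2(T_a,T_b)\le4/v$. For binary noise, apply $H^2\le\chi^2$ in both orders. For symmetric noise,
$$H^2(T_a,T_b)=2(\sqrt{\theta+\zeta}-\sqrt\zeta)^2\le2\theta^2/(\theta+2\zeta).$$
Since $H^2$ is subadditive over products, (3) and (7) give
$$\omega_{W^\circ}(\epsilon)\ge\min\{1,\epsilon\max(1,\sqrt{v/(4K)})\}\ge\min\{1,\sigma^\circ\epsilon/\sqrt5\}.$$
For a VC class, apply Theorem 3.2 with $d=\lceil CV\rceil$ for the upper bound and $d=\lfloor V/2\rfloor$ for the lower bound. ∎

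### B.4 Proof of Theorem 4.1

The maximal inequality for VC classes [15, Theorem 2.14.1], with envelope $|\phi|$, gives
$$\mathbb E\sup_f\Big|\frac1N\sum_n\phi(z_n)f(x_n)-\mathbb E[\phi(Z)f(X)]\Big|\le C\|\phi\|_W\sqrt{d/N}.$$
We have $R(f)-R(g)=\mathbb E[u_Y(f-g)(X)]$. Write $u=(u-\lambda W\phi)+\lambda W\phi$ with $\lambda\ge0$. Empirical optimality then yields
$$B_N(d,\phi)\le\|u-\lambda W\phi\|_\infty+C\lambda\|\phi\|_W\sqrt{d/N}. \tag{8}$$

By linear programming duality, the claimed limit equals
$$\beta=\max\{\langle h,u\rangle:\|h\|_1\le1,\ \langle h,W\phi\rangle\le0\}.$$
Suppose $\beta>0$. Since $W\phi\ne0$, we can perturb a maximizer so that $\|h\|_1=1$, $\langle h,W\phi\rangle<0$, and $\langle h,u\rangle$ is arbitrarily close to $\beta$. Let $Y\sim|h|$ and $X=\mathrm{sign}(h_Y)$, and take the two classifiers $f_\pm(x)=\mathbf 1\{x=\pm1\}$. By the law of large numbers, ERM selects $f_+$ with probability tending to one. Its bias is $\langle h,u\rangle$.

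For the uncorrected 0-1 loss, $u=(1,-1)$ and $W\phi=(\theta_0,-\theta_1)$, where $\theta_y=1-2\rho_y$. Hence $\beta=|\theta_0-\theta_1|/(\theta_0+\theta_1)$. The function $m_K$ is increasing, being an affine function of a binomial tail. By Lemma 2.1, $m_K(\theta)/\theta$ is strictly decreasing. Majority vote therefore brings $\theta_0/\theta_1$ strictly closer to one. ∎

### B.5 Proof of Theorem 4.3

The finite-sample bound is (8) with $\lambda=1$. Write $\xi=\phi(Z)$ and $\sigma=\|\phi\|_W$.

**Step 1: Lower bounds.** Fix $\mu,t$ as in Definition 4.2, and let $X\sim\mu$. First suppose the two conditional second moments agree. Since $u_0>0>u_1$, for large $N$ we can choose the law of $Y$ given $X$ so that
$$\mathbb E[u_Y\mid X=x]=\sigma t_x/(\mu_x\sqrt N).$$
The central limit theorem gives
$$\Big(N^{-1/2}\sum_n\xi_n\mathbf 1\{x_n=x\}\Big)_x\Rightarrow\sigma\,(t_x+\sqrt{\mu_x}g_x)_x.$$
Also $\sqrt N\,\mathrm{Bias}(f)=\sigma(t(f)-\min t)$. There are finitely many patterns, and the limiting minimizer is almost surely unique. Taking the supremum over $\mu,t$ gives $\liminf\sqrt NB_N(\mathcal F,\phi)\ge\sigma\kappa(\mathcal F)$.

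In general, let $y^*$ attain the maximum defining $\sigma$. Replace each $f$ by
$$f^\pm(x,s)=sf(x)+\mathbf 1\{s=-1\},\qquad s\in\{\pm1\}.$$
This preserves the VC dimension, since no shattered set contains both $(x,1)$ and $(x,-1)$. Take $Y\equiv y^*$ and a random sign $S$ with $\mathbb E[S\mid X=x]=\sigma t_x/(u_{y^*}\mu_x\sqrt N)$. The preceding argument applies to $S\xi$. It gives $\liminf\sqrt NB_N(d,\phi)\ge\sigma\kappa_d$.

With (8), this shows $\kappa_d\le C\sqrt d$. On $V$ shattered points, uniform $\mu$ and $t_x=V^{-1/2}$ give $\kappa(\mathcal F)\ge\Phi(-1)\sqrt V$.

**Step 2: Reduction to finite support.** Fix $N$, and let $\mathcal D'$ be the empirical law of $N'$ draws from $\mathcal D$. After averaging over $\mathcal D'$, a sample of size $N$ from it can be coupled to a sample from $\mathcal D$, except with probability $N^2/N'$. Also $\mathbb E\sup_f|R_{\mathcal D'}(f)-R_{\mathcal D}(f)|\to0$ as $N'\to\infty$. It thus suffices to prove the upper bound for finitely supported $\mathcal D$.

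Let $f^*$ minimize the risk, and put
$$\Delta(f)=\sqrt N\,\mathrm{Bias}(f),\qquad G_N(f)=\Delta(f)-N^{-1/2}\sum_n\xi_n(f-f^*)(x_n).$$
Then $G_N$ is centered, and ERM maximizes $G_N-\Delta$. Let $G$ be a centered Gaussian process with the same covariance. For any process $Q$, write
$$\Psi_Q(\lambda)=\mathbb E\max_f\{Q(f)-\lambda\Delta(f)\}.$$

**Step 3: Gaussian approximation.** We claim that
$$\Psi_{G_N}(\lambda)-\Psi_G(\lambda)\to0, \tag{9}$$
uniformly in $\lambda$, $\mathcal D$ and classes of VC dimension at most $d$.

For $r\in(0,1)$, assign each $f$ to a nearest point of an $r$-net in $L_2(\mathcal D)$. The net can be chosen of size at most some $J=J(r,d)$. Let $b=\|\phi\|_\infty$.

We use the following inequality [18, Corollary 5.1]. Suppose a class of functions bounded by $b$ has second moments at most $r^2b^2$, and uniform $L_2$ covering numbers at most $(A/s)^D$ at every radius $sb$ with $0<s\le1$, where $A\ge e$ and $D\ge1$. Then the expected supremum of its absolute empirical process is at most
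$$Cb\Big(r\sqrt{D\log(A/r)}+D\log(A/r)/\sqrt N\Big).$$
This applies to $\{\xi(f-g):\|f-g\|_{L_2(\mathcal D)}\le r\}$ with $A=C$ and $D=Cd$. It bounds the cost of replacing $G_N(f)$ by its value at the assigned net point. For $G$, Dudley's bound gives the same estimate without the second term.

After this replacement, each maximum has the form $\max_{j\le J}(U_j-c_j)$, where $c_j$ is the minimum of $\lambda\Delta$ over cell $j$. This is within $(\log J)/\tau$ of $\tau^{-1}\log\sum_je^{\tau(U_j-c_j)}$. The third derivatives of the latter are bounded by $C\tau^2$, whatever the $c_j$. Lindeberg's replacement of the $N$ bounded summands by Gaussians therefore changes its expectation by $O_{J,b}(\tau^2/\sqrt N)$. Let $N\to\infty$, then $\tau\to\infty$, then $r\to0$. This proves (9).

**Step 4: From maxima to the bias.** Let $g$ be an independent standard Gaussian, and set $G'=G+g\Delta/\sqrt N$. Its covariance is $\mathbb E[\xi^2(f-f^*)(f'-f^*)]$. Thus $G'$ has the law of
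$$f\mapsto\sum_x\sqrt{\nu_x}\,g_x(f^*-f)(x),\qquad\nu_x=\mathbb E[\xi^2\mathbf 1\{X=x\}].$$
Here $\nu_x>0$ on the support, and $\sum_x\nu_x\le\sigma^2$.

Fix $\alpha\in(0,1)$, and let $\tilde f$ maximize $G'-(1-\alpha)\Delta$. Dividing by $(\sum_x\nu_x)^{1/2}$ gives an instance of Definition 4.2. Hence
$$(1-\alpha)\,\mathbb E\Delta(\tilde f)\le\sigma\kappa(\mathcal F).$$
Jensen's inequality gives $\Psi_G(1-\alpha)\le\Psi_{G'}(1-\alpha)$. Since $0\le\Delta\le\sqrt N\|u\|_\infty$,
$$\Psi_{G'}(1+\alpha^2)\le\Psi_G(1)+\|u\|_\infty\mathbb E(g-\alpha^2\sqrt N)_+=\Psi_G(1)+o(1).$$
Combining these facts with (9),
$$\begin{aligned}
\alpha\,\mathbb E\Delta(\hat f)&\le\Psi_{G_N}(1-\alpha)-\Psi_{G_N}(1)\\
&\le\Psi_{G'}(1-\alpha)-\Psi_{G'}(1+\alpha^2)+o(1)\\
&\le(\alpha+\alpha^2)\,\mathbb E\Delta(\tilde f)+o(1).
\end{aligned}$$
The first and last inequalities follow by evaluating the maxima at $\hat f$ and $\tilde f$, respectively. Therefore
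$$\sqrt NB_N(\mathcal F,\phi)\le\frac{1+\alpha}{1-\alpha}\,\sigma\kappa(\mathcal F)+o(1),$$
uniformly over classes of VC dimension at most $d$. Let $N\to\infty$ and then $\alpha\to0$. ∎

### B.6 Proof of Theorem 4.5

By symmetry, the class-wise limit in Theorem 4.3 applies to both treatments. Their uncorrected versions differ from the corrected ones by positive factors. Put $\theta=1-2\rho$, $q=1-\theta^2$ and $K=2k+1$.

*Item 1.* We have $1/\sigma^\bullet=m_K(\theta)$ and $1/\sigma^\circ=\theta(1-(1-1/K)q)^{-1/2}$. Using $(1-x)^{-1/2}=\sum_ja_jx^j$,
$$\frac{1/\sigma^\bullet-1/\sigma^\circ}{\theta q^k}=\sum_{j=1}^ka_j\big(1-(1-\tfrac1K)^j\big)q^{j-k}-\sum_{j>k}a_j(1-\tfrac1K)^jq^{j-k}.$$
The right side is strictly decreasing on $(0,1]$ and positive near zero. Since $\sum_{j=0}^ka_j=Ka_k$, its value at $q=1$ is $Ka_k-\sqrt K$. This is negative, because $Ka_k^2=\prod_{j=1}^k(1-1/(4j^2))<1$. So there is exactly one sign change, and $q$ increases with $\rho$.

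*Item 2.* For $K=3$ and $x=\theta^2$, equality reads $(3-x)^2(1+2x)=12$. Equivalently, $(x-1)(2x^2-9x+3)=0$. The root in $(0,1)$ is $(9-\sqrt{57})/4$.

For $\theta=x/\sqrt K$, the central limit theorem gives
$$1/\sigma^\bullet-1/\sigma^\circ\to F(x):=2\Phi(x)-1-x/\sqrt{1+x^2}.$$
The derivative $F'$ has the sign of $\sqrt{2/\pi}\,e^{-x^2/2}(1+x^2)^{3/2}-1$. This expression is unimodal on $[0,\infty)$ and negative at both ends. Since $F(0)=F(\infty)=0$, the signs of $F'$ must be $-,+,-$. Hence $F$ has one positive zero $x_*$, is negative before it, and is positive after it. Item 1 now implies $\sqrt K(1-2\bar\rho_K)\to x_*$.

*Item 3.* Give $Y$ the uniform law. Bayes' rule shows that $\eta(Z)=\mathbb E[u_Y\mid Z]$. Any unbiased correction $\xi$ computed from the votes, even with extra randomness, satisfies
$$1=\mathbb E[u_Y\xi]=\mathbb E[\eta\xi]\le(\mathbb E\eta^2)^{1/2}\max_y\mathbb E[\xi^2\mid Y=y]^{1/2}.$$
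Equality forces $\xi=\eta/\mathbb E\eta^2$. By symmetry, this choice is unbiased and attains equality.

The function $\eta$ takes $K+1>2$ values, so it cannot be computed from one binary label. It is not linear in the vote margin, by strict concavity of $\tanh$ on $(0,\infty)$, so it also differs from separation.

Finally, for an asymmetric aggregator, run the first construction of Step 1 in B.5 with $(\mathbb E\xi^2)^{1/2}$ in place of $\sigma$. The conditional label laws tend to uniform, so $\liminf\sqrt NB_N\ge\kappa(\mathcal F)(\mathbb E\xi^2)^{1/2}$. By the strict Cauchy–Schwarz inequality, this exceeds $\kappa(\mathcal F)(\mathbb E\eta^2)^{-1/2}$, the limit attained by $\eta$. ∎

### B.7 Proof of Lemma 4.6

As $\epsilon\downarrow0$, the ratio $|u|_\epsilon/\epsilon$ increases. It never exceeds $\min\{\|\phi\|_W:W\phi=u\}$. If its limit is finite, the minimizers are bounded and their residuals tend to zero. A limit point is then unbiased and has norm at most that limit. This proves the first claim.

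Bernstein's maximal inequality, applied to the corrected loss differences from a risk minimizer, bounds the expected bias by $C\sigma^\circ\sqrt{d/N}+O_{T^\circ}(d/N)$.

Conversely, let the pair $a,b$ and the label $y^*$ attain $\sigma^\circ$. Choose a label law $\pi$ with $\pi_a=\pi_b\ge1/4$ and $\pi_{y^*}\ge1/2$. Then $s^2:=\mathbb E_\pi(\phi^\circ_{\ell_a-\ell_b})^2\ge(\sigma^\circ)^2/2$. Take $\mathcal F=\{a,b\}^{[d]}$, uniform $X$, and an independent $Y$ with law $\pi+\frac s2\sqrt{d/N}(e_b-e_a)$. By the central limit theorem, ERM predicts $a$ at each input with probability tending to $\Phi(-1)$. Its expected bias is $(\Phi(-1)+o(1))s\sqrt{d/N}$. ∎

### B.8 Proof of Theorem 4.7

*Item 1.* We allow the aggregator's output $A$ to take up to $M^2$ values. Take expectations under independent uniform votes, and let $P_j=\mathbb P(A=j)$. The likelihood ratio of class $a$ to this reference law is
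$$L_a=\prod_k\big(1+\theta(M\mathbf 1\{Z_k=a\}-1)\big)=1+\theta S_a+Q_a,\qquad S_a=Mn_a-K,$$
where $Q_a$ collects the terms of degree at least two. The terms of the expansion are orthogonal, and $KM^2\theta^2\le1$. Thus
$$\mathbb EQ_a^2=\sum_{m\ge2}\binom Km(\theta^2(M-1))^m\le(KM\theta^2)^2\le K\theta^2.$$

For a unit vector $w$, the variable $\langle w,S\rangle$ is a sum of $K$ independent centered terms. Each is bounded by $M$ and has variance at most $M$. Put $\lambda=\sqrt{\log M/(KM)}\le1/M$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{\lambda\langle w,S\rangle}\le e^{KM\lambda^2}=M$. Conditional Jensen, optimized over $w$, gives
$$\|\mathbb E[S\mid A=j]\|_2\le\lambda^{-1}\log(M/P_j).$$
By concavity of $\log^2$ on $[e,\infty)$,
$$\mathbb E\|\mathbb E[S\mid A]\|_2^2\le\lambda^{-2}\log^2(M^3)=9KM\log M.$$
Consequently,
$$\sum_a\chi^2(T_a^\bullet\|P)=\sum_a\mathbb E\big(\mathbb E[L_a-1\mid A]\big)^2\le20KM\theta^2\log M.$$
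Let $a,b$ index the two smallest terms. The triangle inequality for $H$ and $H^2\le\chi^2$ give $H^2(T^\bullet_a,T^\bullet_b)\le80K\theta^2\log M$. By (7) and Lemma 4.6,
$$(\sigma^\bullet)^2\ge1/(80K\theta^2\log M). \tag{10}$$
On the other hand, (1) gives $(\sigma^\circ)^2\le4/(MK\theta^2)$.

*Item 2.* The determinant of $T^\circ$ is $6\gamma/5$. Let $\psi=(T^\circ)^{-1}(-1,0,1)^\top$. The first two equations give $\psi_2-\psi_1=5/3$. Subtracting their average from the third gives $\gamma(2\psi_3-\psi_1-\psi_2)=3/2$. Hence $\psi_3-\psi_1\ge3/(4\gamma)$. Given $Y=1$, the separated correction has variance
$$\frac6{25K}(\psi_3-\psi_1)^2\ge\frac1{8K\gamma^2}.$$

Now aggregate using only the first two votes. Output 3 if they are 1 and 2 in either order. Otherwise output 1 if either is 1, and output 2 in the remaining cases. The first two rows of $T^\bullet$ are $(21/25,4/25,0)$ and $(0,1,0)$, and $T^\bullet_{33}\ge2/25$. The determinant is at least $42/625$, so the inverse has universally bounded entries and $\sigma^\bullet\le C$.

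*Item 3.* Here $\gamma\le1/12$. The calculation of item 2 gives $(\sigma^\circ)^2\ge1/(2K\theta^2)$. Since $M+3\le M^2$, inequality (10) still holds.

The votes reveal which block contains $Y$. For $a$ in the first block, estimate $\mathbf 1\{Y=a\}$ by $(n_a/K-(1-\theta)/M)/\theta$ on that block and by zero on the other. This is unbiased, with squared norm at most $3/(MK\theta^2)$. For the second block, item 2 supplies bounded unbiased estimators, which we also extend by zero. Taking differences and using $MK\theta^2\le1$ gives $(\sigma^*)^2\le C/(MK\theta^2)$. ∎
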